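# Sharp rates and the price of kernel selection for functional data with covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector-valued kernel regression under covariate shift when the inputs are functions. The usual theory needs a density ratio between target and source, but in infinite dimensions even a blur can make the two distributions mutually singular. We assume only that the ratio is bounded after the target has been convolved with a Gaussian measure. Neither distribution has to be Gaussian. Under this assumption we determine the minimax exponent for every radial kernel on a Hilbert space, and for every finite family of such kernels. There are exactly three cases. A single Gaussian kernel has the best exponent. All other sufficiently smooth kernels and families share a second exponent. The remaining ones, including the exponential kernel, have exponent zero. One convex program, which uses no importance weights, attains the upper bounds. We also show that aggregation of kernels can be impossible: for a fixed source and target, each of two Gaussian bandwidths can be learned at rate $n^{-1/2+o(1)}$, while learning without knowing the bandwidth can be arbitrarily slow.

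## 1. Introduction

In regression with functional data, the input space $X$ and the output space $Y$ are Hilbert spaces, and a predictor $f:X\to Y$ is built from a sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$. It is often applied to inputs whose distribution differs from that of the sample. Under *covariate shift* (Shimodaira, 2000), the training inputs have a source distribution $P$, the test inputs have a target distribution $Q$, and the regression function $f^*(x)=\mathbb E[y\mid x]$ is common to both. Given $\mathbf z$ and unlabeled inputs $x_1',\dots,x_n'$ from $Q$, all drawn independently, one wants a small excess risk
$$\|f-f^*\|_Q^2=\int_X\|f(x)-f^*(x)\|_Y^2\,dQ(x).$$

Holzleitner et al. (2026) began the study of this problem in vector-valued reproducing kernel Hilbert spaces (vRKHS), building on Gizewski et al. (2022) and Meunier et al. (2024). They derive rates for importance-weighted regularization when $dQ/dP$ is bounded. Following Dinu et al. (2023), they also propose to choose the kernel by aggregation. Their experiments train on sharp inputs, test on blurred inputs, and combine the Gaussian, Cauchy, exponential and inverse multiquadric (IMQ) kernels.

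Shifts of this kind need not have a density ratio. By the Feldman–Hájek theorem, a stationary Gaussian field on a torus with infinitely many modes and its blurred version have mutually singular laws. Two questions therefore remain. Which kernels can learn across such a shift, and how fast? Can the kernel still be chosen from the data?

For scalar outputs, covariate shift has been analyzed with unbounded density ratios (Ma et al., 2023; Fan et al., 2025; R.-R. Liu et al., 2026), by comparing covariance operators (Wang, 2023), and by geometric comparisons of the two marginals (Kpotufe and Martinet, 2021; Zamolodtchikov, 2026). Kalavasis et al. (2024) prove transfer inequalities for polynomials. For functional inputs, singular shifts have been treated for linear operators (de Hoop et al., 2023) and for finite-index maps between Gaussian laws (Oh, 2026). These results do not answer the two questions for radial kernels on a Hilbert space.

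We assume that $Q*N(0,\Delta)$ has a bounded density with respect to $P$, for an unknown covariance $\Delta$ with $\operatorname{Tr}\Delta^{1/a}$ bounded. Thus $\Delta$ describes detail that is present in the source and absent from the target. The case $\Delta=0$ is the assumption of Holzleitner et al. As in their work, the eigenvalues of the target covariance operator decay at least as fast as $i^{-b}$.

**Main contributions.**

- We show that the minimax exponent of the excess risk is $\min(b,d)/(1+\min(b,d))$, where
$$d=\begin{cases}2a-1&\text{for a single Gaussian kernel,}\\ 2a-2&\text{for every other smooth radial kernel or finite family,}\\ 0&\text{otherwise.}\end{cases}$$
Smoothness is defined in Definition 3. For $a>1$ it holds for the Cauchy and IMQ kernels, whereas the exponential kernel has the exact rate $(\log n)^{-a/2}$.
- The upper bounds are attained by one algorithm that knows none of $P,Q,\Delta,a,b$.
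- We determine the price of kernel selection. Not knowing which of two Gaussian bandwidths is correct lowers $d$ by one, and for $a=1$ it destroys uniform consistency. This price disappears when the spectrum of $\Delta$ follows a two-sided power law.

A simple example shows why the Gaussian kernel is special. Let $P=N(0,I_K/K)$ with $K$ large, and let $Q$ be the point mass at $0$. The source inputs lie near the unit sphere. For a Gaussian kernel, the source average of $k(x,\cdot)$ is close to a known multiple of $k(0,\cdot)$, so $f^*(0)$ can be recovered. El Karoui (2010) observed this rescaling effect for kernel matrices of noisy data. On the other hand, the functions $e^{-s(\|x\|^2-1)/2}$ with different $s$ agree on the sphere and differ at the origin.

**Organization of the paper.** Section 2 introduces the kernels and notation. Section 3 constructs the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats aggregation. The lemmas are proved in Section 6.

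## 2. Preliminaries

Throughout, $X$ and $Y\ne\{0\}$ are real separable Hilbert spaces, and $X$ is infinite-dimensional.

**Definition 1.** A *radial kernel* is a function
$$k(x,t)=\int_0^\infty e^{-s\|x-t\|^2/2}\,d\nu(s),$$
where $\nu$ is a probability measure on $(0,\infty)$. We write $\bar\nu(T)=\nu([T,\infty))$.

By Schoenberg (1938), these are all the continuous positive definite kernels on $X$ that depend only on $\|x-t\|$, equal one on the diagonal, and vanish at infinity. Up to normalization, the standard examples are as follows.

1. **Gaussian kernel:** $\nu$ is a point mass.
2. **Cauchy and IMQ kernels:** $\nu$ is a gamma distribution, so $\bar\nu$ decays exponentially.
3. **Matérn kernel of order $\kappa$:** $\bar\nu(T)\asymp T^{-\kappa}$. The exponential kernel has $\kappa=1/2$.

Fix radial kernels $k_1,\dots,k_l$ with measures $\nu_1,\dots,\nu_l$, where $l=1$ is allowed. Let $\mathcal H_j$ be the RKHS of $k_j$, and let $\mathcal G_j$ be the vRKHS of $k_j\,\mathrm{Id}_Y$. The squared $\mathcal G_j$-norm of a function is the sum of the squared $\mathcal H_j$-norms of its coordinates in an orthonormal basis of $Y$.

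From now on $k=l^{-1}\sum_jk_j$ and $\nu=l^{-1}\sum_j\nu_j$. The RKHS of $k$ is $\mathcal H$, and $\phi(x)=k(x,\cdot)$. We have $\|f\|_{\mathcal H}^2\le l\|f\|_{\mathcal H_j}^2$. Note that $\nu$ is a point mass exactly when the family consists of one Gaussian kernel.

Let $\iota_P:\mathcal H\to L_2(P)$ be the inclusion and $C_P=\iota_P^*\iota_P=\mathbb E_P[\phi(x)\otimes\phi(x)]$. Define $\iota_Q$ and $C_Q$ in the same way. The empirical versions are $\widehat C_P$ and $\widehat C_Q$. Operator norms carry no subscript, and $\|\cdot\|_{\mathcal S_2}$ is the Hilbert–Schmidt norm.

Every feature map of a kernel induces a coisometry from the feature space onto the RKHS (Steinwart and Christmann, 2008, Theorem 4.21). In coordinates for any orthonormal basis of $X$, put
$$E_{s,\beta}(x)=e^{-s\|x\|^2/2}(\sqrt s\,x)^\beta/\sqrt{\beta!}$$
for finitely supported multi-indices $\beta$. Expanding $e^{s\langle x,t\rangle}$ shows that these functions form a feature map. Hence
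$$\Big\|\int\sum_\beta c_\beta(s)E_{s,\beta}\,d\nu_j(s)\Big\|_{\mathcal H_j}^2\le\int\sum_\beta c_\beta(s)^2\,d\nu_j(s).\tag{1}$$

## 3. Construction of an Operator Learning Algorithm without Importance Weights

We consider predictors $\sum_i\alpha_i(x)y_i$ and choose the functions $\alpha_i$ by minimizing an empirical bound on the bias and variance. This is the principle of minimax linear estimation (Donoho, 1994). It was applied to linear regression under covariate shift by Lei et al. (2021) and Y. Liu et al. (2025).

Let $S:\mathcal H\to\mathbb R^n$ be the sampling operator $Sf=(f(x_i))_{i=1}^n$, where $\mathbb R^n$ has the Euclidean norm. For $n\ge2$ put
$$\lambda=\frac{100\log n}{n},\qquad D=\widehat C_Q+\lambda I.$$
For a linear map $W:\mathbb R^n\to\mathcal H$ define
$$\Phi(W)=\|D^{1/2}(I-WS)\|^2+\|D^{1/2}W\|_{\mathcal S_2}^2 .$$

**Proposition 2 (Representer theorem).** *The functional $\Phi$ has a unique minimizer $\widehat W$. Its columns $\alpha_1,\dots,\alpha_n$ lie in the span of the $2n$ functions $\phi(x_i),\phi(x_i')$.*

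**Proof.** Let $\Pi$ be the projector onto this span. It commutes with $D$, and $S=S\Pi$. Replacing $W$ by $\Pi W$ replaces $D^{1/2}(I-WS)$ by its block diagonal part with respect to $\Pi$. So neither term of $\Phi$ increases. The remaining problem is finite-dimensional and coercive, and $\Phi$ is strictly convex. ∎

Our estimator is
$$\widehat f(x)=\sum_{i=1}^n\alpha_i(x)\,y_i.\tag{2}$$
It is computed by a convex program from the Gram matrix of the $2n$ inputs.

## 4. Learning Rates and Error Bounds

Fix $a,b,L\ge1$.

**Assumption 1.** The function $f^*$ lies in the unit ball of at least one of $\mathcal G_1,\dots,\mathcal G_l$, and $\mathbb E[\|y-f^*(x)\|_Y^2\mid x]\le1$.

**Assumption 2 (Smoothed density ratio).** There is a Gaussian measure $G=N(0,\Delta)$ on $X$ such that
$$\operatorname{Tr}\Delta^{1/a}\le L,\qquad Q*G\le L\,P .$$

**Assumption 3.** The eigenvalues of $C_Q$ satisfy $\mu_i\le Li^{-b}$.

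Assumption 3 always holds with $b=1$, since $\operatorname{Tr}C_Q=1$. With a suitable $L$, Assumption 2 covers the following situations.

1. **Bounded density ratio.** Take $\Delta=0$.
2. **Randomly perturbed training inputs.** The target $Q$ is arbitrary and $P=Q*G$.
3. **Blur.** Let $P=N(0,\Sigma)$ with $\operatorname{Tr}\Sigma^{1/a}<\infty$, and let $Q$ be the law of $Bx$, where $B\Sigma B^*\le\Sigma$. Take $\Delta=\Sigma-B\Sigma B^*$. This includes Gaussian and motion blur of a stationary field on a torus.
4. **Arbitrary smooth targets.** Let $P$ be as in 3, and let $\|\Sigma^{-1}x\|$ be bounded $Q$-almost surely. Take $\Delta=\Sigma-\Sigma^2/(2\|\Sigma\|)$. Maximizing the density ratio in each coordinate gives $N(x,\Delta)\le C\exp(\|\Sigma\|\|\Sigma^{-1}x\|^2)\,P$.

Define the minimax risk
$$\mathfrak M_n=\inf_{\widetilde f}\ \sup\ \mathbb E\|\widetilde f-f^*\|_Q^2,$$
where the supremum is over all distributions satisfying Assumptions 1–3. Let $\mathfrak M_n(P,Q)$ be the minimax risk under Assumption 1 for one fixed, known pair $(P,Q)$. Put
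$$\theta(d)=\frac{\min(b,d)}{1+\min(b,d)}.$$
Constants may depend on $a,b,L$, the kernels, and auxiliary exponents such as $\varepsilon$ and $q$. They do not depend on $n,P,Q,\Delta$.

**Definition 3.** The family of kernels is *$a$-smooth* if $T^{-1/a}\log\bar\nu(T)\to-\infty$ as $T\to\infty$.

We now state four lemmas, which are proved in Section 6. The first reduces the upper bounds to an approximation problem.

**Lemma 4.** *Under Assumption 1, every Hilbert–Schmidt operator $A:L_2(P)\to L_2(Q)$ satisfies*
$$\mathbb E\|\widehat f-f^*\|_Q^2\lesssim\|\iota_Q-A\iota_P\|^2+\frac{\log n}{n}\big(1+\|A\|_{\mathcal S_2}^2\big).$$

We may construct $A$ between the complexified spaces, because taking its real part increases neither norm.

The construction uses a Fourier representation of $\mathcal H$. Take coordinates in an eigenbasis of $\Delta$, with eigenvalues $p_j$. Let $\pi$ be the joint law of $s\sim\nu$ and independent standard normal variables $\zeta_1,\zeta_2,\dots$. Put
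$$\chi_x=\exp\Big(\mathrm i\sqrt s\sum_j\zeta_jx_j\Big)\in L_2(\pi).$$
Then $\chi_{x+t}=\chi_x\chi_t$ and $\int\chi_x\overline{\chi_t}\,d\pi=k(x,t)$. Therefore $(VF)(x)=\int F\chi_x\,d\pi$ defines a coisometry $V$ onto the complexification of $\mathcal H$. Put $J_P=\iota_PV$ and $J_Q=\iota_QV$. The singular values of $J_Q$ are $\sqrt{\mu_i}$, and $\|\iota_Q-A\iota_P\|=\|J_Q-AJ_P\|$.

For a signed weight $w\in L_2(G)$ define
$$(B_wf)(x)=\int w(g)f(x+g)\,dG(g),\qquad m_w=\int w(g)\chi_g\,dG(g)\in L_2(\pi).$$
We identify bounded functions of $(s,\zeta)$ with multiplication operators on $L_2(\pi)$.

**Lemma 5.** *If $Q*G\le LP$, then $B_w:L_2(P)\to L_2(Q)$ satisfies*
$$\|B_w\|^2\le L\|w\|_{L_2(G)}^2,\qquad |m_w|\le\|w\|_{L_2(G)},\qquad B_wJ_P=J_Qm_w .$$
*Moreover, $\|J_Qm\|\le\|m\|_{L_2(\pi)}$ for every bounded $m$.*

The next lemma is the main step. It gives weights of moderate norm whose multiplier is close to one.

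**Lemma 6.** *Let $\operatorname{Tr}\Delta^{1/a}\le L$, $q\ge2$ and $M\ge1$. Suppose that one of the following holds:*

*(a) $a>1$, $d=2a-2$, and $T\ge1$ is arbitrary;*

*(b) $\nu$ is the point mass at $s_0$, $d=2a-1$, and $T=\max(1,s_0)$.*

*Then there is $w\in L_2(G)$ such that*
$$\|w\|_{L_2(G)}^2\le\Lambda M,\qquad\big\|(1-m_w)\mathbf 1_{s\le T}\big\|_{L_q(\pi)}^2\le\Lambda M^{-d},\tag{3}$$
*where $\Lambda=\exp(CT^{1/a})$. In case (a) we also have $0\le m_w\le1$.*

**Lemma 7.** *(a) Let $f\in\mathcal H_i$ and $f'\in\mathcal H_j$ have norms at most $R$, and let $\|f-f'\|_P^2\le R^2/n$. Then $\mathfrak M_n(P,Q)\ge cR^{-2}\|f-f'\|_Q^2$, with an absolute constant $c>0$.*

*(b) For every $n$ and every prescribed list of nonzero eigenvalues of $\Delta$, there is a pair with $P=Q*G$ that satisfies Assumption 3 and $\mathfrak M_n(P,Q)\gtrsim n^{-b/(b+1)}$.*

The next two theorems give the upper and the lower bounds.

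**Theorem 8.** *Under Assumptions 1–3, the estimator (2) satisfies the following bounds for every $\varepsilon>0$.*

*(i) For a single Gaussian kernel, $\mathbb E\|\widehat f-f^*\|_Q^2\lesssim n^{-\theta(2a-1)+\varepsilon}$.*

*(ii) For an $a$-smooth family, $\mathbb E\|\widehat f-f^*\|_Q^2\lesssim n^{-\theta(2a-2)+\varepsilon}$.*

*(iii) If $a>1$ and $\bar\nu(T)\lesssim T^{-\kappa}$, then $\mathbb E\|\widehat f-f^*\|_Q^2\lesssim(\log n)^{-a\kappa}$.*

**Proof.** Lemma 4 with $A=0$ shows that the risk is bounded. This proves (ii) for $a=1$, and it allows us to assume that $n$ is large.

*Parts (i) and (ii).* Let $d$ be $2a-1$ or $2a-2$, respectively. Put $h=\min(b,d)>0$, $\delta=n^{-h/(h+1)}$ and $q=2+2/\varepsilon$. In (i), take $T$ as in Lemma 6(b). In (ii), smoothness lets us choose $T=T_n\ge1$ with $\nu((T,\infty))\le n^{-2}$ and $T^{1/a}=o(\log n)$. In both cases $\Lambda\le n^\varepsilon$ for large $n$.

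Let $i_0=O(\log n)$ be the least integer with $2^{-i_0b}\le\delta$. For $0\le i<i_0$, let $\Pi_i$ project $L_2(Q)$ onto the left singular vectors of $J_Q$ with indices in $[2^i,2^{i+1})$. Define $M_i\ge1$ by $2^{-ib}M_i^{-d}=\delta$. Since $(2^iM_i)^h\le2^{ib}M_i^d=\delta^{-1}$,
$$2^iM_i\le\delta^{-1/h}=n\delta\le n.\tag{4}$$
Let $w_i$ be the weight from Lemma 6 with $M=M_i$, and set
$$A=\sum_{i<i_0}\Pi_iB_{w_i}.$$
Thus the leading target directions receive the most accurate weights. The summands have orthogonal ranges and ranks at most $2^i$. By Lemma 5, (3) and (4),
$$\|A\|_{\mathcal S_2}^2\le\sum_{i<i_0}2^iL\Lambda M_i\le i_0L\Lambda\,n\delta .$$

For the bias, Lemma 5 gives
$$J_Q-AJ_P=\sum_{i<i_0}\Pi_iJ_Q(1-m_{w_i})+\Big(I-\sum_{i<i_0}\Pi_i\Big)J_Q .$$
The last term has squared norm $\mu_{2^{i_0}}\le L\delta$. Write $1-m_{w_i}=g_i+g_i'$, where $g_i$ is the restriction of $1-m_{w_i}$ to the set
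$$\{s\le T,\ |1-m_{w_i}|^2\le n^\varepsilon\Lambda M_i^{-d}\}.$$
Then
$$\|\Pi_iJ_Qg_i\|^2\le\mu_{2^i}\,n^\varepsilon\Lambda M_i^{-d}\le Ln^\varepsilon\Lambda\delta .$$
For $g_i'$ we use (3) and Markov's inequality on $\{s\le T\}$, and the bound $|1-m_{w_i}|^2\le4\Lambda n$ on $\{s>T\}$. This gives
$$\|J_Qg_i'\|^2\le\|g_i'\|_{L_2(\pi)}^2\le\Lambda M_i^{-d}\,n^{-\varepsilon(q/2-1)}+4\Lambda/n\le5\Lambda/n .$$
Since the ranges are orthogonal, $\|J_Q-AJ_P\|^2\lesssim i_0n^\varepsilon\Lambda\delta$. By Lemma 4 the risk is $O(n^{3\varepsilon}\delta)$. As $\varepsilon$ is arbitrary, (i) and (ii) follow.

*Part (iii).* Apply Lemma 6(a) with $q=2$, $M=n^{1/4}$ and $T=(\eta\log n)^a$, so that $\Lambda=n^{C\eta}$. Let $A=\Pi B_w$, where $\Pi$ projects onto the first $\lceil n^{1/4}\rceil$ left singular vectors of $J_Q$. Since $0\le m_w\le1$,
$$\|J_Q-AJ_P\|^2\le Ln^{-1/4}+\Lambda M^{-(2a-2)}+\bar\nu(T),\qquad\|A\|_{\mathcal S_2}^2\lesssim\Lambda n^{1/2}.$$
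For a small fixed $\eta$, every resulting term in Lemma 4 other than $\bar\nu(T)$ decays polynomially. Finally, $\bar\nu(T)\lesssim(\log n)^{-a\kappa}$. ∎

**Theorem 9.** *The following bounds hold even if the learner knows $P$ and $Q$.*

*(i) For every family, $\mathfrak M_n\gtrsim n^{-\theta(2a-1)}$.*

*(ii) For every family other than a single Gaussian kernel, $\mathfrak M_n\gtrsim n^{-\theta(2a-2)}$.*

*(iii) If the family is not $a$-smooth, then for every $\varepsilon>0$ there is an $L$ such that $\mathfrak M_n\ge n^{-\varepsilon}$ for infinitely many $n$. If $\bar\nu(T)\gtrsim T^{-\kappa}$ for large $T$, then $\mathfrak M_n\gtrsim(\log n)^{-a\kappa}$ for every $L$.*

**Proof.** Lemma 7(b) gives $\mathfrak M_n\gtrsim n^{-b/(b+1)}$. For the remaining bounds let $Q$ be the point mass at $0$, and let $P=G=N(0,p\Pi)$, where $\Pi$ is a projector of rank $K$. Assumptions 2 and 3 hold whenever $Kp^{1/a}\le L$.

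(i) Take $K=\lceil n^{1/(2a)}\rceil$ and $p=K^{-a}$. Choose a compact interval $I_1\subset(0,\infty)$ with $\nu_1(I_1)>0$, and put
$$f(x)=\frac{\|\Pi x\|^2-\mathbb E_P\|\Pi x\|^2}{\sqrt K}\int_{I_1}e^{-s\|x\|^2/2}\,d\nu_1(s).\tag{5}$$
By (1), $\|f\|_{\mathcal H_1}\lesssim1$. Also $\|f\|_P^2\lesssim K^{-2a}\le1/n$ and $f(0)^2\asymp K^{1-2a}$. Lemma 7(a), with $f'=0$ and $R$ a large constant, gives $\mathfrak M_n\gtrsim n^{-(2a-1)/(2a)}$.

(ii) The support of $\nu$ contains two points. So there are disjoint compact intervals $I_1<I_2$ in $(0,\infty)$ and indices $j_1,j_2$, possibly equal, with $\nu_{j_i}(I_i)>0$. Put
$$F_i(u)=\int_{I_i}e^{-su/2}\,d\nu_{j_i}(s),\qquad\varrho=F_1/F_2 .$$
The number $-2F_i'(u)/F_i(u)$ is an average of points of $I_i$. Hence $(\log\varrho)'\ge\operatorname{dist}(I_1,I_2)/2>0$.

Take $K=\lceil n^{1/(2a-1)}\rceil$, $p=K^{-a}$ and $u_0=Kp\le1$. Define
$$f(x)=F_1(\|x\|^2),\qquad f'(x)=\varrho(u_0)F_2(\|x\|^2).$$
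By (1), their norms in $\mathcal H_{j_1}$ and $\mathcal H_{j_2}$ are bounded. The function $F_1-\varrho(u_0)F_2$ vanishes at $u_0$ and has a bounded Lipschitz constant on $[0,\infty)$. Therefore
$$\|f-f'\|_P^2\lesssim\operatorname{Var}_P\|x\|^2=2K^{1-2a}\le2/n .$$
On the target,
$$|f(0)-f'(0)|=F_2(0)\big(\varrho(u_0)-\varrho(0)\big)\gtrsim u_0=K^{1-a}.$$
Lemma 7(a) gives $\mathfrak M_n\gtrsim n^{-(2a-2)/(2a-1)}$.

(iii) Given a large $T$, take $p=1/T$ and $K=\lfloor LT^{1/a}\rfloor$. Choose $j$ with $\bar\nu_j(T)\ge\bar\nu(T)$, and put
$$f(x)=\bar\nu_j(T)^{-1/2}\int_{[T,\infty)}e^{-s\|x\|^2/2}\,d\nu_j(s).$$
Then $\|f\|_{\mathcal H_j}\le1$, $f(0)^2\ge\bar\nu(T)$ and $\|f\|_P^2\le\mathbb E_Pe^{-T\|x\|^2}=3^{-K/2}$. By Lemma 7(a),
$$\mathfrak M_n\ge c\,\bar\nu(T)\qquad\text{whenever }n\le3^{K/2}.$$
If the family is not $a$-smooth, then $\bar\nu(T)\ge\exp(-C_0T^{1/a})$ along a sequence $T\to\infty$, with $C_0$ independent of $L$. Taking $n=\lfloor3^{K/2}\rfloor$ gives $\mathfrak M_n\ge cn^{-2C_0/L}$ infinitely often. For the last claim, take $T=(1+2\log n)^a$. ∎

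**Corollary 10.** *Let $\theta^*$ be the supremum of all $\theta$ such that $\mathfrak M_n=O(n^{-\theta})$ for every $L$. Then $\theta^*=\theta(2a-1)$ for a single Gaussian kernel, $\theta^*=\theta(2a-2)$ for every other $a$-smooth family, and $\theta^*=0$ for all remaining families. For $a>1$, the four kernels used by Holzleitner et al. (2026) have the following rates.*

| Kernel or family | $\mathfrak M_n$ |
|---|---|
| One Gaussian kernel | $n^{-\theta(2a-1)+o(1)}$ |
| Cauchy or IMQ kernel | $n^{-\theta(2a-2)+o(1)}$ |
| Two or more distinct Gaussian, Cauchy or IMQ kernels | $n^{-\theta(2a-2)+o(1)}$ |
| Exponential kernel, alone or with any of the above | $\asymp(\log n)^{-a/2}$ |

**Remark 11.** For $a=b=1$ the target is unrestricted, and only the total variance of $G$ is bounded. The Gaussian kernel then has the exponent $1/2$, exactly as it does without a shift. For every other radial kernel, $\mathfrak M_n$ stays bounded away from zero. So uniform consistency in this class characterizes the Gaussian kernel among radial kernels.

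The polynomial rates above are sharp up to a factor $n^{o(1)}$, which we do not determine. They concern the well-specified case, with no further source condition.

## 5. Aggregation of Kernels under Covariate Shift

The purpose of aggregation is to perform as well as the best candidate kernel. By Corollary 10, choosing among several Gaussian bandwidths preserves the exponent if and only if $b\le2a-2$. Lower bounds that compare functions from two different classes go back to Cai and Low (2004); see also Juditsky and Nemirovski (2022).

The distributions in the proof of Theorem 9 depend on $n$. The next theorem shows that aggregation also fails for one fixed pair.

**Theorem 12.** *Let $k_1,k_2$ be Gaussian kernels with parameters $s_1<s_2$, and let $\widehat f_j$ be the estimator (2) built from $k_j$ alone. For every positive sequence $\psi_n\to0$ there is a covariance $\Sigma$ with $\operatorname{Tr}\Sigma=1$ such that the following holds for $P=N(0,\Sigma)$ and every $Q=N(0,\Sigma')$ with $\Sigma'\le\Sigma/2$.*

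*(i) Under Assumption 1, $\min_j\mathbb E\|\widehat f_j-f^*\|_Q^2\lesssim n^{-1/2+\varepsilon}$ for every $\varepsilon>0$.*

*(ii) $\limsup_{n\to\infty}\mathfrak M_n(P,Q)/\psi_n=\infty$.*

**Proof.** Part (i) is Theorem 8(i) with $a=b=L=1$ and $\Delta=\Sigma-\Sigma'$.

For (ii), let $\Sigma=\sum_{m\ge1}2^{-m}K_m^{-1}\Pi_m$. Here the $\Pi_m$ are mutually orthogonal projectors, whose increasing ranks $K_m$ are chosen below. Fix $m$ and write $x=x^-+x^+$, where $x^-=\sum_{i<m}\Pi_ix$. The component $x^-$ has dimension $N_m=K_1+\dots+K_{m-1}$. Under $P$, the variable $\|x^+\|^2$ has mean $u_0=2^{1-m}$ and variance at most $1/K_m$. Put
$$f_1(x)=e^{-s_1\|x\|^2/2},\qquad f_2(x)=f_1(x)\,e^{-(s_2-s_1)(\|x^+\|^2-u_0)/2}.$$
Then $\|f_1\|_{\mathcal H_1}=1$. The function $f_2$ is a bounded multiple of $e^{-s_2\|x\|^2/2}e^{(s_2-s_1)\|x^-\|^2/2}$. Expanding the last factor and using (1) gives
$$\|f_2\|_{\mathcal H_2}^2\lesssim\big(1-(1-s_1/s_2)^2\big)^{-N_m/2}.$$

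Since $|f_1-f_2|\lesssim\big|\|x^+\|^2-u_0\big|$, we have $\|f_1-f_2\|_P^2\lesssim1/K_m$. Under $Q$, Markov's inequality shows that the event
$$\{\|x^+\|^2\le3u_0/4,\ \|x\|^2\le3\}$$
has probability at least $1-\frac23-\frac16=\frac16$. On this event $|f_1-f_2|\gtrsim u_0$. Lemma 7(a) now yields
$$\mathfrak M_{K_m}(P,Q)\ge c\,4^{-m}C^{-N_m}.$$
The right side depends only on $K_1,\dots,K_{m-1}$. Choose $K_m$ inductively so that $m\psi_{K_m}$ is smaller than it. ∎

Taking $\psi_n\ge n^{-1/4}$, we see that no procedure $\widetilde f$ satisfies an oracle inequality
$$\mathbb E\|\widetilde f-f^*\|_Q^2\le C\min_j\mathbb E\|\widehat f_j-f^*\|_Q^2+C\psi_n$$
for this pair, even if it knows $P$ and $Q$. Aggregation guarantees based on a bounded density ratio therefore do not extend to these shifts.

The counterexamples use long flat stretches in the spectrum of $\Delta$, as produced by white noise on many pixels. The price disappears if the nonzero eigenvalues instead satisfy
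$$L^{-1}j^{-a}\le p_j\le Lj^{-a}\qquad(j\ge1).\tag{6}$$

**Lemma 13.** *Let $a>1$, assume (6), and let $\nu$ be arbitrary. For $q\ge2$, $\varepsilon>0$, $T\ge1$ and $1\le M\le n$, there is a weight satisfying (3) with $d=2a-1$ and $\Lambda=n^\varepsilon\exp(CT^{1/a})$.*

**Theorem 14.** *Let $a>1$, and replace the trace condition in Assumption 2 by (6). Then every $a$-smooth family has minimax risk $n^{-\theta(2a-1)+o(1)}$, and the estimator (2) attains it.*

**Proof.** The upper bound is the proof of Theorem 8(ii), with Lemma 13 applied with $\varepsilon/2$ in place of Lemma 6. Its condition $M_i\le n$ holds by (4).

For the lower bound, Lemma 7(b) still applies. Next take $P=G$, let $Q$ be the point mass at $0$, and let $K=\lceil n^{1/(2a)}\rceil$. Use (5), with $\Pi$ the projector onto the eigenvectors of $\Delta$ with indices in $(K,2K]$. These eigenvalues are of order $K^{-a}$, so the three estimates following (5) are unchanged. ∎

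## 6. Proofs of Auxiliary Results

**Proof of Lemma 4.** We use the following Bernstein inequality (Tropp, 2015, Theorem 7.7.1; see Minsker, 2017, for the passage to Hilbert spaces). Let $Z_i$ be independent centred self-adjoint Hilbert–Schmidt operators with $\|Z_i\|\le U$ and $\sum\mathbb EZ_i^2\le\Gamma$. For $t\ge\|\Gamma\|^{1/2}+U/3$,
$$\Pr\Big(\Big\|\sum Z_i\Big\|>t\Big)\le\frac{8\operatorname{Tr}\Gamma}{\|\Gamma\|}\exp\Big(-\frac{t^2}{2\|\Gamma\|+2Ut/3}\Big).$$
Apply it to
$$Z_i=n^{-1}(C_P+\lambda I)^{-1/2}\big(\phi(x_i)\otimes\phi(x_i)-C_P\big)(C_P+\lambda I)^{-1/2}.$$
Take $t=1/2$, $U=1/(n\lambda)$ and $\Gamma=U\big(C_P(C_P+\lambda I)^{-1}+e\otimes e\big)$, where $e$ is a unit vector. Then $U\le\|\Gamma\|\le2U$, and the probability is at most $8(1+1/\lambda)e^{-n\lambda/18}=O(n^{-4})$. The same argument applies to $Q$. So, outside an event of probability $O(n^{-4})$,
$$C_P\le2(n^{-1}S^*S+\lambda I),\qquad D\le2(C_Q+\lambda I),\qquad C_Q\le2D.\tag{7}$$

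Let $f_m$ be the coordinates of $f^*$ in an orthonormal basis of $Y$, so that $\sum_m\|f_m\|_{\mathcal H}^2\le l$. Conditionally on the inputs, the risk is at most
$$\sum_m\|C_Q^{1/2}(I-\widehat WS)f_m\|_{\mathcal H}^2+\|C_Q^{1/2}\widehat W\|_{\mathcal S_2}^2 .$$
Under (7) this is at most $2l\,\Phi(\widehat W)$. It is always at most $l\,\Phi(0)/\lambda=O(n)$, because $C_Q\le D/\lambda$. The exceptional event is therefore negligible.

By Douglas' factorization lemma, the first two inequalities in (7) give operators $U_1,\dots,U_4$ of norm at most $\sqrt2$ such that
$$\iota_P=n^{-1/2}U_1S+\sqrt\lambda\,U_2,\qquad D^{1/2}=U_3\iota_Q+\sqrt\lambda\,U_4 .$$
For $W=n^{-1/2}D^{-1/2}U_3AU_1$ we obtain $\|D^{1/2}W\|_{\mathcal S_2}^2\le4\|A\|_{\mathcal S_2}^2/n$ and
$$D^{1/2}(I-WS)=U_3(\iota_Q-A\iota_P)+\sqrt\lambda\,(U_3AU_2+U_4).$$
The claim follows from $\Phi(\widehat W)\le\Phi(W)$. ∎

**Proof of Lemma 5.** By Cauchy–Schwarz,
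$$\|B_wf\|_Q^2\le\|w\|_{L_2(G)}^2\int|f|^2\,d(Q*G)\le L\|w\|_{L_2(G)}^2\|f\|_P^2 .$$
The bound on $m_w$ follows from $|\chi_g|=1$. The identity $\chi_{x+g}=\chi_x\chi_g$ gives $B_wVF=V(m_wF)$. Finally, $|V(mF)(x)|\le\|m\|_{L_2(\pi)}\|F\|_{L_2(\pi)}$ for every $x$. ∎

**Proof of Lemma 6.** We combine Mehler's expansion with a contour argument in the manner of complex interpolation (Stein, 1956). Only indices with $p_j>0$ are used. Put $u_j=sp_j\zeta_j^2/2$, so that $\sum_ju_j<\infty$ almost surely.

*Step 1: Mehler weights.* Let $h_i$ be the orthonormal Hermite polynomials. For a standard normal $\zeta$,
$$\mathbb E\,h_i(\zeta)e^{\mathrm it\zeta}=\frac{(\mathrm it)^i}{\sqrt{i!}}e^{-t^2/2},\qquad h_{2i}(0)=(-1)^i\frac{\sqrt{(2i)!}}{2^ii!}.$$
For a square-summable complex sequence $r$ with all $|r_j|<1$, define
$$w^r(g)=\prod_j\sum_{i\ge0}r_j^{\,i}\,h_{2i}(0)\,h_{2i}(g_j/\sqrt{p_j}).$$
The product is understood as an orthogonal series over finitely supported multi-indices. Then
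$$\|w^r\|_{L_2(G)}^2=\prod_j(1-|r_j|^2)^{-1/2},\qquad m_{w^r}=\exp\Big(\sum_j(r_j-1)u_j\Big).\tag{8}$$
The first identity follows from $\sum_i\binom{2i}{i}(t/4)^i=(1-t)^{-1/2}$. For finitely supported $r$, the second is a coordinatewise computation. It extends to all $r$ because $w\mapsto m_w$ is continuous.

*Step 2: an analytic family.* Put
$$\tau_j=2qTp_j,\qquad\rho_j=\frac{\tau_j}{1+\tau_j},\qquad r_j(z)=\rho_j^{\,z},\qquad\alpha=\frac1{2a},\qquad\gamma=\frac d{2a}\in(0,1).$$
Note that $\sum_j\tau_j^{1/a}\le CT^{1/a}$. In case (a) let $v_j=u_j$. In case (b) let $v_j=u_j-s_0p_j/2$. This centring is the only place where a known bandwidth is used. Define the entire functions
$$m_z^N=\exp\Big(\sum_{j\le N}(r_j(z)-1)v_j\Big),\qquad m_0^N=1 .$$

*Step 3: the line $\operatorname{Re}z=\alpha$.* Here $|r_j|^2=\rho_j^{1/a}$. We have $\rho_j\le\tau_j$ and $1-\rho_j^{1/a}\ge1/(a(1+\tau_j))$. Considering $\tau_j\le1$ and $\tau_j>1$ separately, we get
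$$-\log(1-\rho_j^{1/a})\le\min\big\{C\tau_j^{1/a},\ \log(a(1+\tau_j))\big\}.\tag{9}$$
Let $w_z=c(z)w^{r(z)}$, where $c(z)=\exp\big(\sum_j(r_j(z)-1)(v_j-u_j)\big)$. This factor is deterministic. It equals one in case (a), and its modulus is at most $e^{s_0\operatorname{Tr}\Delta}$ in case (b). By (8) and (9),
$$\|w_z\|_{L_2(G)}\le\exp(CT^{1/a}).\tag{10}$$
Moreover, $m_z^N\to m_{w_z}$ as $N\to\infty$, almost surely and uniformly on this line.

*Step 4: the line $\operatorname{Re}z=-\gamma$.* Since $\gamma<1$,
$$|r_j|-1=(1+1/\tau_j)^\gamma-1\le\min(\tau_j^{-1},\tau_j^{-\gamma}).\tag{11}$$
We claim that, uniformly in $N$ and $\operatorname{Im}z$,
$$\|m_z^N\mathbf 1_{s\le T}\|_{L_q(\pi)}\le\exp(CT^{1/a}).\tag{12}$$

In case (a) we have $1-\gamma=1/a$, and $qu_j\le\tau_j\zeta_j^2/4$ for $s\le T$. Therefore
$$|m_z^N|^q\le\exp\Big(\tfrac14\sum_j\min(1,\tau_j^{1/a})\,\zeta_j^2\Big).$$
Since $\mathbb Ee^{t\zeta^2/4}\le e^{t/2}$ for $0\le t\le1$, (12) follows.

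In case (b) we have $1-\gamma=1/(2a)$ and
$$|m_z^N|^q=\prod_{j\le N}e^{c_j(\zeta_j^2-1)/2},\qquad c_j=qs_0p_j(\operatorname{Re}r_j-1).$$
By (11), $c_j\le1/2$ and $|c_j|\le\tau_j+\tau_j^{1/(2a)}$. As $T$ is a constant in this case, $\sum_jc_j^2\le C$. Now (12) follows from
$$\mathbb Ee^{c(\zeta^2-1)/2}=e^{-c/2}(1-c)^{-1/2}\le e^{c^2/2}\qquad(c\le1/2).\tag{13}$$

*Step 5: moving the contour.* Put $\mathcal K(z)=M^{az}e^{z^2}/(2\pi\mathrm iz)$ and define
$$w=\int_{\operatorname{Re}z=\alpha}w_z\,\mathcal K(z)\,dz .$$
On this line $|M^{az}|=M^{1/2}$, so (10) gives the first bound in (3).

For fixed $N,s,\zeta$, the function $m_z^N$ is bounded on the strip $-\gamma\le\operatorname{Re}z\le\alpha$. By the residue theorem,
$$\int_{\operatorname{Re}z=\alpha}m_z^N\mathcal K(z)\,dz-1=\int_{\operatorname{Re}z=-\gamma}m_z^N\mathcal K(z)\,dz .$$
On the line $\operatorname{Re}z=-\gamma$ we have $|M^{az}|=M^{-d/2}$. By (12) and Minkowski's inequality, the $L_q$-norm of the right side on $\{s\le T\}$ is at most $\exp(CT^{1/a})M^{-d/2}$. The left side converges almost surely to $m_w-1$. Fatou's lemma gives the second bound in (3).

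Finally, consider case (a) and fix $(s,\zeta)$. Let $Z_j$ be independent Poisson variables with means $u_j$, and put $\Xi=\prod_j\rho_j^{Z_j}$. Then $m_{w_z}=\mathbb E\,\Xi^z$. The function
$$t\mapsto\frac1{2\pi\mathrm i}\int_{\operatorname{Re}z=\alpha}e^{tz+z^2}\frac{dz}z$$
is the distribution function of $N(0,2)$. The number $m_w$ is its expectation at $t=\log(M^a\Xi)$, so $0\le m_w\le1$. ∎

**Proof of Lemma 7.** Fix a unit vector $y_0\in Y$. Given a scalar function $f$ of RKHS norm at most $1/2$, let $y=\pm y_0$ with probabilities $(1\pm f(x))/2$. Then $f^*=fy_0$ and Assumption 1 holds. For two such functions, the Kullback–Leibler divergence between the laws of the data is at most $\frac43n\|f-f'\|_P^2$.

(a) Divide $f$ and $f'$ by $2R$. The divergence is then at most $1/3$, and Le Cam's two-point bound gives the claim (Tsybakov, 2009, Theorem 2.2).

(b) Let $N$ be the least even integer with $N\ge n^{1/(b+1)}$, and put $\eta=2^{-b}N^{1-b}$. Take orthonormal vectors $e_1,\dots,e_N$, and choose $\Delta$ with range orthogonal to them. Let $Q$ give mass $1-\eta$ to $0$ and mass $\eta/N$ to each $e_i$. Put $P=Q*G$.

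The Gram matrix of the $\phi(e_i)$ has unit diagonal and a constant off-diagonal entry in $(0,1)$. By interlacing, $\mu_2\le\eta\le2^{-b}$ and $\mu_i\le\eta/N=(2N)^{-b}$ for $3\le i\le N+1$. All later eigenvalues vanish. So Assumption 3 holds.

The functions $g_i=k_1(e_{2i-1},\cdot)-k_1(e_{2i},\cdot)$ are orthogonal in $\mathcal H_1$, have squared norm at most $2$, and satisfy $|g_i|\le1$. Under both $P$ and $Q$ they are nonzero only on disjoint sets of mass $2\eta/N$. For $\omega\in\{\pm1\}^{N/2}$ put
$$f_\omega=\frac1{2\sqrt N}\sum_i\omega_ig_i,\qquad\|f_\omega\|_{\mathcal H_1}\le\frac12 .$$
Changing one sign changes $f_\omega$ by a function whose squared $P$-norm is at most $2\eta/N^2\le1/n$, and whose squared $Q$-norm is of order $\eta/N^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathfrak M_n(P,Q)\gtrsim\eta/N\asymp n^{-b/(b+1)}$. ∎

**Proof of Lemma 13.** We keep the notation $u_j,\tau_j,\rho_j$ from the proof of Lemma 6. Since $s$ is no longer fixed, a deterministic factor cannot centre the $u_j$. Instead we choose $r_j(z)$ so that the sum of the means telescopes.

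For a small $\eta>0$ put $\alpha=1/(2a)+\eta$ and $\gamma=1-1/(2a)-\eta$. Choose $R$ with $\eta(R^2-1)\ge2a$. We work on the rectangle $-\gamma\le\operatorname{Re}z\le\alpha$, $|\operatorname{Im}z|\le R$.

Let $J=T^{1/a}$ and $N=\lceil C_1J\rceil$, where $C_1$ is a large constant. For $j<N$ keep $r_j(z)=\rho_j^z$. For $j\ge N$ put
$$t_j=J^{a-1}\sum_{i\ge j}p_i\asymp(J/j)^{a-1},\qquad z'=\frac{az}{a-1},\qquad r_j(z)=\frac{t_j^{1+z'}-t_{j+1}^{1+z'}}{t_j-t_{j+1}}.$$
This is the average of $(1+z')t^{z'}$ over $[t_{j+1},t_j]$. Hence $r_j(0)=1$, and on the rectangle
$$|r_j(z)|\le C(J/j)^{a\operatorname{Re}z}\qquad(j\ge N),\tag{14}$$
with $C$ independent of $C_1$.

On the right side of the rectangle, (14) gives $|r_j|\le1/2$ for $j\ge N$ if $C_1$ is large, and $\sum_{j\ge N}|r_j|^2\le CJ$. For the other indices we use (9) and $\sum_{j<N}\log(a(1+\tau_j))\le CN$. By (8), $\|w^{r(z)}\|_{L_2(G)}\le e^{CJ}$. On this side, telescoping shows that $m_{w^{r(z)}}$ is the exponential of
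$$\sum_{j<N}(r_j-1)u_j+\sum_{j\ge N}(r_j-1)\Big(u_j-\frac{sp_j}2\Big)+\frac s2J^{1-a}\big(t_N^{1+z'}-t_N\big).\tag{15}$$

Truncate the middle sum at an index $N'$, and call the exponential of the result $m_z^{N'}$. It is entire in $z$ and equals one at $z=0$. For $s\le T$ and $z$ in the rectangle, we bound the contributions of the three terms to its $q$-th moment. They are independent given $s$.

- In the first term, $qu_j(\operatorname{Re}r_j-1)\le\zeta_j^2/4$ by (11). It contributes at most $2^{N/2}$.
- In the second, $c_j=qsp_j(\operatorname{Re}r_j-1)$ satisfies $|c_j|\le C(J/j)^{1/2+a\eta}\le1/2$ by (14), if $C_1$ is large. By (13) it contributes at most $e^{CJ}$.
- The third term has modulus at most $CJ$, since $s\le J^a$ and $t_N\asymp1$.

Thus $\|m_z^{N'}\mathbf 1_{s\le T}\|_{L_q(\pi)}\le e^{CJ}$ throughout the rectangle.

Now put $\mathcal K(z)=M^{az}n^{\eta z^2}/(2\pi\mathrm iz)$, and let $w$ be the integral of $w^{r(z)}\mathcal K(z)$ over the right side. On that side $|\mathcal K|\lesssim n^{(a+1)\eta}M^{1/2}$. On the other three sides $|\mathcal K|\lesssim n^{(a+1)\eta}M^{-(2a-1)/2}$, by the choice of $R$ and because $M\le n$. The residue theorem and Fatou's lemma, as $N'\to\infty$, give (3) with $\Lambda=n^{2(a+1)\eta}e^{CJ}$. It remains to take $\eta\le\varepsilon/(2a+2)$. ∎
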